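# Learning Deep Tensor Representations: Polynomial-Time ParaTuck Decomposition Beyond Two Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The ParaTuck-$L$ decomposition writes the slices of a tensor as $W_LD_{t,L}W_{L-1}\cdots D_{t,1}W_0$, with shared weights $W_l$ and unobserved diagonal gains $D_{t,l}$. It describes a deep linear network whose hidden units are rescaled in each task. Algorithms with guarantees are known for $L=1$, which is the CP decomposition, and for $L=2$ when the layers are no wider than the slices. To our knowledge, none is known for $L\ge3$. We give one for independent random gains with nonzero means and unknown laws. From three moments of the $n\times n$ slices, it recovers almost every network with widths at least $n$ and at most $n^2/6$ hidden units. The depth may thus be linear in $n$, or the width quadratic. For smoothed weights, one noisy scalar response per task suffices, and the time and sample complexity are polynomial in $n$ and a condition number. For rotationally invariant weights we also recover the gains of each slice. Together, these results compute the whole decomposition of Gaussian networks of logarithmic depth in polynomial time.

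## 1 Introduction

A common way to adapt one network to many tasks is to share its weights and let each task rescale the hidden units [18, 14]. Dropout [20] has the same form, with a new rescaling for each example. When the layers are linear, task $t$ computes the matrix
$$M_t=W_LD_{t,L}W_{L-1}\cdots W_1D_{t,1}W_0,\tag{1}$$
where the $D_{t,l}$ are diagonal. A tensor with these slices is said to have a ParaTuck-$L$ decomposition. Such tensors also arise from multi-hop relay channels [8] and from the Jacobians of deep networks [5].

The case $L=1$ is well understood. For $L=2$, uniqueness was proved in 1996 [11], and the first algebraic algorithm appeared in 2023 [21]. Two obstacles stop these methods at greater depth. (1) The slices span the whole matrix space, so their span says nothing about the factors. (2) For $L\ge3$ the slices satisfy no polynomial equation of low degree, so lifting them does not help either (Appendix A).

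This leaves two questions. (1) Can the shared layers of a deep ParaTuck model be learned in polynomial time? (2) Once they are known, can the gains of an individual task be computed?

### 1.1 Contributions

**A CP structure at every depth.** Deng, Guo, Hsu and Mandal [9] absorb everything that is unobserved about the tasks into the third factor of a CP decomposition, and recover the other two factors. We find a similar structure in the covariance of the slices, where the third factor can absorb the entire random network below a unit. The CP rank is then the number of hidden units, although exponentially many products of gains contribute. The inverse of a core matrix reveals the layers, and a third-moment identity gives the weights.

**Estimation.** We obtain a polynomial-time algorithm that recovers almost every network with at most $n^2/6$ hidden units from its moments (Theorem 1). It is stable in the smoothed model and needs only one scalar response per task (Theorem 2). The degree of the polynomial bounds does not depend on the depth.

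**Meta-Test Phase.** For rotationally invariant weights, a fixed-point iteration recovers the gains of a slice at a linear rate (Theorem 3). The gains may be far from one, and may vanish.

The first two results require independent gains with nonzero means. This covers dropout. It does not cover the Jacobians of one fixed nonlinear network, whose gains are dependent.

### 1.2 Related Work

For $L=1$, simultaneous diagonalization [13] handles width at most $n$. De Lathauwer [6] and De Lathauwer, Castaing and Cardoso [7] reached width of order $n^2$ by finding rank-one matrices in a subspace. Generic guarantees for that method appear in [12, 4], and smoothed guarantees in [15, 2]. Our subroutine RankOne is the method of [6, 7], and our dimension count for it follows the reasoning of [12]. The smoothed analyses do not apply directly, because our vectors are columns of products of the same random matrices.

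The closest result is that of Usevich [21], who solves $L=2$ by lifting the slices, for widths at most the slice dimensions. That algorithm is exact and allows generic gains, so it is stronger than ours where it applies. Ours also covers $L\ge3$ and wider layers.

Deng et al. [9] study a single layer of gains. We adapt their moment estimator and their use of Khatri–Rao features on a new task.

Mianjy and Arora [17] expand the dropout regularizer of a deep linear network as a sum over chains of units. That regularizer is the trace of the covariance in our Lemma 1. Fiedler et al. [10] look for partial products of weights as nearly rank-one elements of a span of Hessians. Their networks are nonlinear, but as far as we know their pipeline has no end-to-end guarantee. Arora et al. [1] learn deep generative networks whose weights are sparse and random. Reading an order from a permuted triangular matrix is familiar from causal discovery [19].

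## 2 Preliminaries

**Response model.** In (1), $W_l\in\mathbb R^{n_{l+1}\times n_l}$, with $n_0=n_{L+1}=n$ and $n_1,\dots,n_L\ge n$. There are $r=n_1+\dots+n_L$ hidden units. Unit $a$ lies in layer $\ell(a)$ and has gain $1+\xi_a$. We drop the task index when possible.

- **(A1)** The $\xi_a$ are independent, with mean zero, variance $\sigma_a^2>0$ and finite third moment. Tasks are i.i.d.

The laws of the $\xi_a$ are unknown and may differ. Any nonzero means can be reduced to one by absorbing them into the weights.

Two sets of weights are *equivalent* if they differ by permuting units within layers, and by multiplying the incoming weights of a unit by a nonzero number while dividing its outgoing weights by that number. Recovery is possible only up to equivalence.

**Training data.** For each of $T$ tasks we observe $(X_t,Y_t,R_t)$, where
$$R_t=Y_t^\top M_tX_t+\omega_t .$$

- **(A2)** $X_t,Y_t\sim N(0,I_n)$, and $X_t,Y_t,M_t,\omega_t$ are independent.

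A learner who sees whole slices can generate such responses, so our results apply to that setting too.

**Meta-Test data.** We are given one slice and must find its gains. A scalar can be moved between layers, so we normalize the gains of each layer to have average one.

**Notations.** Put $U_l=W_L\cdots W_l$ and $V_l=W_{l-1}\cdots W_0$, with $U_{L+1}=V_0=I$. For a unit $a$ in layer $l$, let $u_a$ be its column in $U_l$ and $v_a^\top$ its row in $V_l$. For every layer $l$,
$$\bar M:=\mathbb EM=\sum_{\ell(a)=l}u_av_a^\top .\tag{2}$$
Define $P_{ab}=(W_{l-1}\cdots W_m)_{ab}$ if $\ell(a)=l>m=\ell(b)$, and $P_{ab}=0$ otherwise. Let $\Delta=M-\bar M$, and let $K_p$ be the operator $\mathbb E\Delta^{\otimes p}$ on symmetric $p$-tensors. In particular, $K_2(\Sigma)=\mathbb E\Delta\Sigma\Delta^\top$.

We write $\circ$ for the entrywise product, $s_k$ for the $k$-th singular value, and $x\wedge y=xy^\top-yx^\top$. The letters $c,C$ denote positive constants, except where $c$ indexes a unit. Running times count real arithmetic operations and eigendecompositions.

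## 3 Estimation

### 3.1 Moment Identities

A *chain* is a nonempty sequence $\pi=(a_1,\dots,a_k)$ of units in strictly increasing layers. Its bottom is $a_1$ and its top is $a_k$. Put $\xi_\pi=\prod_i\xi_{a_i}$ and $P_\pi=\prod_{i<k}P_{a_{i+1}a_i}$. Expanding (1) gives
$$\Delta=\sum_\pi \xi_\pi P_\pi\,u_{\mathrm{top}(\pi)}v_{\mathrm{bottom}(\pi)}^\top .\tag{3}$$

For two different chains, some unit occurs in exactly one of them, so $\mathbb E\xi_\pi\xi_{\pi'}=0$. Only squared terms therefore survive in $K_2$. With $S=\operatorname{diag}(\sigma_a^2)$, the chains from $b$ to $a$ contribute the $(a,b)$ entry of $\sum_{k\ge0}(S(P\circ P))^kS$. This series is finite, and summing it proves the following lemma.

**Lemma 1.** *With $G=(S^{-1}-P\circ P)^{-1}$,*
$$K_2(\Sigma)=\sum_{a,b}G_{ab}\,(v_b^\top\Sigma v_b)\,u_au_a^\top .$$

Thus $K_2$ is the CP tensor $\sum_a u_a\otimes u_a\otimes Z_a$, where $Z_a=\sum_bG_{ab}v_bv_b^\top$ absorbs the network below $a$. Moreover, the positive entries of $G^{-1}$ are exactly its diagonal entries, and its negative entries point to earlier layers.

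Second moments give only the squares of the $P_{ab}$. To isolate a signed weight we use cubic forms. Given vectors $w_1,\dots,w_r$, call a symmetric 3-tensor $\alpha$ an *$(a,b)$-filter* for $w$ if
$$\alpha(w_c,w_c,\cdot)=0\ \ (c\ne a,b),\qquad \alpha(w_a,w_a,w_a)=0,\qquad \alpha(w_a,w_a,w_b)=1.\tag{4}$$

**Lemma 2.** *Let $\ell(a)=\ell(b)+1$. If $\alpha$ is an $(a,b)$-filter for $u$ and $\beta$ is a $(b,a)$-filter for $v$, then*
$$\langle\alpha,K_3\beta\rangle=6\sigma_a^2\sigma_b^2\,(W_{\ell(b)})_{ab}.$$

The proof is in Appendix B.

### 3.2 Method-of-Moments Based Estimation

Let $\mathrm{He}_p$ be the $p$-th Hermite tensor, so that $\mathbb E[F(X)\mathrm{He}_p(X)]=\mathbb E\nabla^pF(X)$. For symmetric $p$-tensors $\alpha,\beta$, (A2) gives
$$\mathbb E\big[R^p\langle\alpha,\mathrm{He}_p(Y)\rangle\langle\beta,\mathrm{He}_p(X)\rangle\big]=(p!)^2\,\mathbb E\langle\alpha,M^{\otimes p}\beta\rangle .\tag{5}$$
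Terms containing the noise have degree below $p$ in $X$, and vanish. We estimate (5) by sample averages for $p=1,2,3$. The binomial expansion of $(y^\top Mx-y^\top\bar Mx)^p$ then gives estimates of $K_2$ and $K_3$.

For symmetric matrices $A,B$, define
$$\Psi(A,B)_{ijkl}=A_{ik}B_{jl}+B_{ik}A_{jl}-A_{il}B_{jk}-B_{il}A_{jk}.$$
Then $\Psi(xx^\top,yy^\top)=(x\wedge y)^{\otimes2}$.

> **Subroutine RankOne** [6, 7]
>
> **Input:** an orthonormal basis $E_1,\dots,E_r$ of a space of symmetric matrices.
>
> 1. Compute the bottom-$r$ right singular subspace of the map $\mathcal L(Z)=\sum_{i,j}Z_{ij}\Psi(E_i,E_j)$ on symmetric $r\times r$ matrices.
> 2. Project two independent standard Gaussian symmetric matrices onto it, obtaining $Z'$ and $Z''$.
>
> **Output:** for each eigenvector $z$ of $Z'(Z'')^{-1}$, the leading unit singular vector of $\sum_iz_iE_i$.

> **Algorithm 1: Recovering the shared weights**
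>
> **Input:** estimates of $\bar M,K_2,K_3$, the widths, and a radius $\Lambda$.
>
> 1. Run RankOne on the top-$r$ left and right singular subspaces of $K_2$, obtaining $(\hat u_a)$ and $(\hat v_a)$. Let $\mathbf U,\mathbf V$ have columns $\hat u_a\otimes\hat u_a$ and $\hat v_a\otimes\hat v_a$.
> 2. Compute $H=(\mathbf U^+K_2(\mathbf V^+)^\top)^{-1}$. Relabel the $\hat v_a$ so that the largest entry of each row is on the diagonal. Mark the $\sum_{1\le m<l\le L}n_mn_l$ most negative entries. Put $a$ in layer $l$ if its row has $n_1+\dots+n_{l-1}$ marks.
> 3. In each layer, fit $\bar M\approx\sum_a\lambda_a\hat u_a\hat v_a^\top$ by least squares. Set $\hat\sigma_a^2=1/(\lambda_a^2H_{aa})$ and replace $\hat v_a$ by $\lambda_a\hat v_a$.
> 4. Whenever $\ell(a)=\ell(b)+1$, find the two filters of Lemma 2 for $\hat u$ and $\hat v$ by minimizing the squared violations of (4) over tensors of norm at most $\Lambda$. Set $(\hat W_{\ell(b)})_{ab}=\langle\alpha,K_3\beta\rangle/(6\hat\sigma_a^2\hat\sigma_b^2)$.
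>
> **Output:** these matrices, together with $\hat W_L=[\hat u_a]_{\ell(a)=L}$ and $\hat W_0=[\hat v_a]_{\ell(a)=1}^\top$.

**Guarantee for exact moments.**

**Theorem 1.** *Let $r\le n^2/6$. For Lebesgue-almost every $(W_0,\dots,W_L)$ and all gains satisfying (A1), Algorithm 1 with exact moments and $\Lambda=\infty$ returns equivalent weights with probability one, in time $\mathrm{poly}(n)$. Every model with the same widths that satisfies (A1) and has the same $\bar M,K_2,K_3$ has equivalent weights.*

Inputs and outputs may also be wider than the narrowest hidden layer. In that case, let $n$ be the smallest width and use an $n\times n$ corner of the slices. To extend $u_a$ to all coordinates, pad $\Sigma=K_2^+(u_au_a^\top)$ with zeros. By Lemma 1, $\mathbb E\Delta\Sigma\Delta^\top$ for the full slices is the outer square of the full vector. The $v_a$ extend in the same way.

**Guarantee for samples.** For $\kappa\ge1$, call the model *$\kappa$-bounded* if the following hold, with expectations taken for fixed weights.

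1. $\mathbb E\|W_jD_jW_{j-1}\cdots D_{i+1}W_i\|_F^6\le\kappa^6$ for all $0\le i\le j\le L$.
2. $s_n(U_l),s_n(V_l)\ge1/\kappa$ for all $l$.
3. $\sigma_a\ge1/\kappa$, $\mathbb E\xi_a^6\le\kappa^6$ and $\mathbb E\omega^6\le\kappa^6$.

**Theorem 2.** *Suppose (A1) and (A2) hold and $r\le n^2/6$. Obtain each $W_l$ from an arbitrary center $W_l^0$, with $\|W_l^0\|_F\le\kappa$, by adding independent $N(0,\rho^2)$ entries, where $0<\rho\le1$. There are $T,\Lambda\le\mathrm{poly}(n,\kappa,1/\rho,1/\epsilon,1/\delta)$ such that the following holds with probability at least $1-\delta$. If the model is $\kappa$-bounded, then the output of Algorithm 1 is equivalent to weights $W'$ with*
$$\max_l\|W_l'-W_l\|_F\le\epsilon .$$
*The running time is polynomial in the same quantities. None of these polynomials depends on $L$.*

Appendix C proves both theorems. Each step of the algorithm is stable if certain polynomials in one or two of the $u_a$ are not too small. Given the other vectors, these vectors are not Gaussian. However, their density is nearly constant on small cubes, which is enough for anticoncentration.

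The next proposition, proved in Appendix D, gives three regimes in which $\kappa$ is polynomial. Let $\nu=\max_a(\mathbb E\xi_a^6)^{1/6}$.

**Proposition 1.** *Suppose $r\le n^2/6$ and that $1/\rho$, $1/\sigma_a$ and $\mathbb E\omega^6$ are $n^{O(1)}$. In each case below, for large $n$, the model is $n^{O(1)}$-bounded with probability at least $0.99$.*

| | Weights | Hidden widths | Depth | Gains |
|---|---|---|---|---|
| (a) | any centers of norm $n^{O(1)}$ | at least $n$ | $O(1)$ | $\nu=n^{O(1)}$ |
| (b) | i.i.d. $N(0,1/n)$ | $2n$ to $O(n)$ | $O(\log n)$ | $\nu=O(1)$ |
| (c) | orthogonal centers, $\rho\le 1/(10L\sqrt n)$ | $n$ | up to $n/6$ | $\nu^2=O(\log n/L)$ |

## 4 Meta-Test

Let $\mathcal A\subset\mathbb R^r$ be the affine space of gain vectors with average one in each layer. Write $M(d)$ for the slice with gains $d$. We observe $M=\lambda M(d^*)$, where $d^*\in\mathcal A$ and $\lambda\ne0$.

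With one layer, $d^*$ is found by linear regression on the Khatri–Rao features $u_a\otimes v_a$, as in [9]. With $L$ layers, $M(d)$ has degree $L$, but the same features give an approximate inverse. Define
$$\Phi(M)_a=n_{\ell(a)}\,\frac{u_a^\top Mv_a}{\langle\bar M,M\rangle}.$$
By (2), $\Phi(M)\in\mathcal A$. It is unchanged by rescaling $M$ or the hidden units, so it can be evaluated from the output of Algorithm 1.

> **Algorithm 2: Recovering the gains**
>
> **Input:** the weights and a slice $M$.
>
> 1. Set $d^0=\Phi(M)$ and $\mathcal B=\{d\in\mathcal A:\|d-d^0\|_\infty\le n^{-1/7}\}$.
> 2. Let $d^{k+1}$ be the Euclidean projection of $d^k+\Phi(M)-\Phi(M(d^k))$ onto $\mathcal B$.
>
> **Output:** $d^k$ and $\hat\lambda=\langle\bar M,M\rangle/\langle\bar M,M(d^k)\rangle$.

The guarantee depends on
$$B=\prod_{l=0}^L\frac{n_ln_{l+1}\|W_l\|_{\rm op}^2}{n\|W_l\|_F^2}\ \prod_{l=1}^L\max_{\ell(a)=l}|d_a^*| .$$

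**Theorem 3.** *Let the $W_l$ be independent and nonzero, with laws invariant under left and right multiplication by orthogonal matrices. Fix $d^*\in\mathcal A$. For large $n$, the following holds with probability at least $1-e^{-\sqrt n/2}$. If $LB\le n^{1/25}$, and every evaluation of $\Phi$ has Euclidean error at most $\eta\le n^{-1/7}/2$, then*
$$\|d^k-d^*\|_2\le2^{-k}\sqrt r+4\eta\qquad\text{for all }k .$$

The proof, in Appendix E, shows that the numerators in $\Phi(M(d))$ are unbiased for $d$ after scaling. Concentration then makes $d\mapsto d-\Phi(M(d))$ a contraction near $d^*$.

**Corollary 1.** *For every $C_0$ there is $c>0$ such that the following holds for large $n$. Let the weights be i.i.d. $N(0,1/n)$, with hidden widths in $[2n,C_0n]$ and $L\le c\log n$. Let the gains satisfy (A1), be bounded by $C_0$, and have $\sigma_a\ge n^{-C_0}$. From polynomially many slices, with probability at least $0.9$, Algorithms 1 and 2 compute in polynomial time all weights, and the normalized gains of every slice, to accuracy $n^{-C_0}$ up to equivalence.*

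For example, the corollary recovers a Gaussian linear network and all of its dropout masks from the end-to-end matrices alone.

## 5 Conclusion and Open Questions

Independent gains make every layer of a deep linear representation identifiable and efficiently learnable. The reason is that the covariance of the slices has one CP component per hidden unit, whatever the depth.

Several cases remain open. Our identities do not apply to dependent gains, and they lose the inner layers when the gains have mean zero. We recover individual gains in a smaller range than the shared weights. Finally, our number of slices grows polynomially with $1/\epsilon$, and we do not know whether a deep decomposition can be computed efficiently and exactly from finitely many generic slices.

## Appendix A. Failure of Lifting Beyond Two Layers

**Proposition 2.** *Let $L\ge3$ and let all widths equal $n$. For almost all weights, no nonzero polynomial of degree $p\le\sqrt n$ vanishes on every slice $M(d)$, $d\in\mathbb R^r$.*

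*Proof.* After a linear change of coordinates, $W_0=W_L=I$. The set of slices is then invariant under scaling rows and columns. So it suffices to consider polynomials that are homogeneous in each row and in each column. Such a polynomial of degree $p$ depends only on a $p\times p$ submatrix.

Set every gain matrix except $D_2$ to the identity. The slice becomes $(W_{L-1}\cdots W_2)D_2W_1$. Its submatrix ranges over the span of $n\ge p^2$ generic rank-one matrices, which is all of $\mathbb R^{p\times p}$. Hence the polynomial is zero. ∎

## Appendix B. Proof of Lemma 2

Insert (3) into $\langle\alpha,K_3\beta\rangle$. A triple of chains contributes
$$\mathbb E[\xi_{\pi_1}\xi_{\pi_2}\xi_{\pi_3}]\,P_{\pi_1}P_{\pi_2}P_{\pi_3}$$
times $\alpha$ evaluated at the three tops and $\beta$ evaluated at the three bottoms.

The expectation vanishes unless every unit that occurs lies in at least two chains. Each occupied layer then contains just one occurring unit. The highest such unit is the top of at least two chains, so the $\alpha$ factor vanishes unless that unit is $a$ or $b$. Likewise, the lowest unit must be $a$ or $b$. Their layers are adjacent, so no other unit occurs.

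If all three chains contain $a$, the factor $\alpha(u_a,u_a,u_a)$ vanishes. If all contain $b$, the factor $\beta(v_b,v_b,v_b)$ vanishes. Otherwise one chain is $(a)$, another is $(b)$, and the third must be $(b,a)$. Each of the six orderings contributes $\sigma_a^2\sigma_b^2P_{ab}$. ∎

**Approximate filters.** Suppose the model is $\kappa$-bounded, $\|\alpha\|_F,\|\beta\|_F\le\Lambda$, and (4) holds up to error $\eta\le1$. We claim that the identity then holds up to $\mathrm{poly}(r,\kappa,\Lambda)\eta$.

Group (3) by endpoints, as $\Delta=\sum_{i,j}N_{ij}u_iv_j^\top$. Here $N_{ii}=\xi_i$. Each other nonzero $N_{ij}$ is $\xi_i\xi_j$ times an entry of the random product between the two layers, which is independent of $\xi_i,\xi_j$. So each of the $r^6$ coefficients $\mathbb E[N_{i_1j_1}N_{i_2j_2}N_{i_3j_3}]$ is at most $\kappa^9$ in absolute value. By the proof above, every nonzero coefficient apart from the six main ones multiplies a factor that (4) sets to zero. That factor is now at most $\mathrm{poly}(r,\kappa)\eta$, which proves the claim.

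## Appendix C. Proof of Theorems 1 and 2

Call the weights *$\gamma$-nondegenerate* if the following hold, where (B1)–(B3) are required for both $w=u$ and $w=v$.

- **(B1)** The matrix with columns $w_a\otimes w_a$ has least singular value at least $\gamma$.
- **(B2)** So does the matrix with columns $(w_a\wedge w_b)^{\otimes2}$, $a<b$.
- **(B3)** For all $a\ne b$ there is an $(a,b)$-filter of norm at most $1/\gamma$.
- **(B4)** In each layer, the matrix with columns $u_a\otimes v_a$ has least singular value at least $\gamma$.
- **(B5)** $|P_{ab}|\ge\gamma$ whenever $\ell(a)>\ell(b)$.

Let $\mathcal E_\kappa$ be the event that $U_l,V_l$, for $1\le l\le L$, have Frobenius norm at most $\kappa$ and $n$-th singular value at least $1/\kappa$. By Jensen's inequality, $\kappa$-boundedness implies $\mathcal E_\kappa$.

*Proof of Theorem 2.* Lemma 4 below gives nondegeneracy with inverse-polynomial $\gamma$. For $p\le3$, the sixth-moment bounds show that each entry of the estimator in (5) has variance $\mathrm{poly}(n,\kappa)$. By Chebyshev's inequality, $\mathrm{poly}(n,\kappa,1/\eta,1/\delta)$ tasks give $\bar M,K_2,K_3$ to accuracy $\eta$. Lemma 3 and a union bound finish the proof. ∎

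*Proof of Theorem 1.* Apply Lemma 4 to standard Gaussian weights. Let $\delta\to0$ and then $\kappa\to\infty$. Almost all weights are thus $\gamma$-nondegenerate for some $\gamma>0$, and Lemma 3 gives recovery.

Now take a second model with the same widths and moments. Since $K_2$ has rank $r$, the matrices $u_a'u_a'^\top$ of the second model form a basis of its range. If $A=\sum_ax_au_au_a^\top$ has rank one, then
$$0=\Psi(A,A)=2\sum_{a<b}x_ax_b(u_a\wedge u_b)^{\otimes2},$$
so by (B2) only one $x_a$ is nonzero. Hence the $u_a'$ are a rescaled permutation of the $u_a$, and similarly for the $v_a'$.

The second model therefore satisfies (B1)–(B3) for some $\gamma>0$, and gives the same $H$. The number of negative entries of $H$ forces (B5), with the same matching and layers. Then (B4) holds as well. By Lemma 3, both models are equivalent to the output. ∎

**Lemma 3.** *For $\gamma$-nondegenerate weights, exact moments and $\Lambda=\infty$, Algorithm 1 succeeds almost surely. Suppose the model is also $\kappa$-bounded, and take a suitable $\Lambda=\mathrm{poly}(n,\kappa,1/\gamma)$. With probability $1-\delta$, moment errors $\eta\le1/\mathrm{poly}$ cause weight errors at most $\mathrm{poly}\cdot\eta$ up to equivalence, where $\mathrm{poly}=\mathrm{poly}(n,\kappa,1/\gamma,1/\delta)$.*

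*Proof.* We give the quantitative argument. The exact case is the same argument with $\eta=0$, and needs no norm bounds.

By (B1), $\sqrt\gamma\le\|u_a\|,\|v_a\|\le\kappa$. Rescale the units so that $\|u_a\|=1$. A partial product changes only by diagonal factors at its two ends. So $\kappa$, $1/\gamma$ and the final error change only polynomially.

*Step 1.* We have $\|G^{-1}\|_{\rm op}\le(r+1)\kappa^2$. Lemma 1 and (B1) show that $K_2$ has rank $r$ and $s_r(K_2)\ge1/\mathrm{poly}$. Its singular subspaces are spanned by the $u_au_a^\top$ and by the $v_av_a^\top$. By Wedin's theorem, each computed basis is within $\mathrm{poly}\cdot\eta$ of an orthonormal basis $(E_i)$ of the true subspace.

Let the columns of $A\in\mathbb R^{r\times r}$ be the coordinates of the $w_aw_a^\top$ in this basis. Then $\|A\|_{\rm op},\|A^{-1}\|_{\rm op}\le\mathrm{poly}$, and for symmetric $Q$,
$$\mathcal L(AQA^\top)=2\sum_{a<b}Q_{ab}(w_a\wedge w_b)^{\otimes2}.$$
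By (B2), $\ker\mathcal L=\{A\operatorname{diag}(g)A^\top:g\in\mathbb R^r\}$, and the other singular values of $\mathcal L$ are at least $\gamma/\|A\|_{\rm op}^2$. The projection onto this kernel is therefore computed to within $\mathrm{poly}\cdot\eta$.

The exact projections of the two Gaussian matrices have independent Gaussian coefficient vectors $g',g''$. Their covariances have eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$. With probability $1-\delta/2$, the Gaussian matrices have polynomial norm, every $|g_a''|$ is at least $1/\mathrm{poly}$, and the ratios $g_a'/g_a''$ are separated by $1/\mathrm{poly}$. The last claim follows by conditioning on $g''$.

Conjugated by $A^{-1}$, the computed $Z'(Z'')^{-1}$ equals $\operatorname{diag}(g_a'/g_a'')+F$ with $\|F\|_{\rm op}\le\mathrm{poly}\cdot\eta$. Its Gershgorin discs are disjoint, so each contains one real eigenvalue. The eigenvector equation bounds the other coordinates of the $a$-th unit eigenvector by $\mathrm{poly}\cdot\eta$. Thus RankOne returns each $\pm w_a/\|w_a\|$ to that accuracy. We absorb the signs of the $\hat u_a$ into the equivalence.

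*Step 2.* Up to the order of rows and columns, the exact matrix is
$$H=\operatorname{diag}(\|v_a\|^{-2})(S^{-1}-P\circ P).$$
It and its inverse have polynomial norm, so it is computed to within $\mathrm{poly}\cdot\eta$. Its diagonal entries are at least $1/\mathrm{poly}$. By (B5), its entries with $\ell(a)>\ell(b)$ are at most $-1/\mathrm{poly}$. All other entries are zero. Hence the matching and the layers are correct.

*Step 3.* By (2) and (B4), the least-squares problem is well conditioned, and its exact solution has $\lambda_a\hat v_a=v_a$. Then $H_{aa}=1/(\lambda_a^2\sigma_a^2)$.

*Step 4.* The filters in (B3) are feasible, and violate the estimated equations by at most $\mathrm{poly}\cdot\eta$. The minimizers do no worse. Since their norms are at most $\Lambda$, they also violate the true equations by at most $\mathrm{poly}\cdot\eta$. Now apply the approximate form of Lemma 2. The outer layers are correct because $U_L=W_L$ and $V_1=W_0$. ∎

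**Lemma 4.** *For the random weights of Theorem 2, there is $\gamma=1/\mathrm{poly}(n,\kappa,1/\rho,1/\delta)$ such that the probability that $\mathcal E_\kappa$ holds and $\gamma$-nondegeneracy fails is at most $\delta$.*

*Proof.* We use two standard facts.

- *Leave-one-out bound.* If each of $k$ columns is at distance at least $\tau$ from the span of the others, the least singular value is at least $\tau/\sqrt k$.
- *Carbery–Wright inequality* [3]. Under a log-concave probability measure, a nonzero polynomial $p$ of degree $q$ satisfies $\Pr(|p|\le\tau\|p\|_{L^2})\le Cq\tau^{1/q}$.

There are polynomially many choices of units, so it is enough to treat each separately. We prove (B1)–(B3) for $u$. Transposing the model gives them for $v$.

*(B1).* Since $r\le n(n+1)/2$, there is a symmetric $Q$ of unit norm orthogonal to all $u_cu_c^\top$ with $c\ne a$. Apply Lemma 5 below to $u_a^\top Qu_a$.

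*(B2).* The tensors $(x\wedge y)^{\otimes2}$ span the space of algebraic curvature tensors, of dimension $n^2(n^2-1)/12$. For fixed $x$ they span at most $n(n-1)/2$ dimensions. Since $r-2<n(n+1)/6$, some curvature tensor $Q$ of unit norm is orthogonal to $(u_c\wedge y)^{\otimes2}$ for all $y$ and all $c\ne a,b$. It depends only on those $u_c$, and it is orthogonal to every column other than $\{a,b\}$.

Using $Q_{ijkl}=Q_{klij}$, write
$$p(x,y)=\langle Q,(x\wedge y)^{\otimes2}\rangle=4\sum\tilde Q_{ijkl}x_iy_jx_ky_l,\qquad \tilde Q_{ijkl}=\tfrac12(Q_{ijkl}+Q_{ilkj}).$$
The tensor $\tilde Q$ is symmetric in $(i,k)$ and in $(j,l)$. Antisymmetry and the identity $Q_{ijkl}+Q_{iklj}+Q_{iljk}=0$ give $\tilde Q_{ijkl}-\tilde Q_{ijlk}=\frac32Q_{ijkl}$. So $p$ has a coefficient of size at least $n^{-2}$, and Lemma 5 applies to $p(u_a,u_b)$.

*(B3).* The symmetric tensors with $\alpha(u_c,u_c,\cdot)=0$ for $c\ne a,b$ form a space of dimension at least $\binom{n+2}3-(r-2)n\ge2$. Write $\alpha(x)=\alpha(x,x,x)$. Choose $\alpha_1,\alpha_2$ in this space whose cubic forms are orthonormal under the standard Gaussian measure. Their Frobenius norms are at most one. Put
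$$p(x,y)=\alpha_2(x)\alpha_1(x,x,y)-\alpha_1(x)\alpha_2(x,x,y).$$
Then
$$\frac{\alpha_2(u_a)\,\alpha_1-\alpha_1(u_a)\,\alpha_2}{p(u_a,u_b)}$$
is an $(a,b)$-filter of norm at most $2\kappa^3/|p(u_a,u_b)|$. It remains to find a large coefficient of $p$.

For trigonometric polynomials $f,g$ of degree at most three,
$$\big(f(0)g(\tfrac\pi2)-g(0)f(\tfrac\pi2)\big)^2\le C\int_0^{2\pi}(f'g-g'f)^2 .$$
Indeed, a linear change of the pair $(f,g)$ multiplies both sides by its squared determinant. It therefore suffices to consider the compact set of orthonormal pairs. The right side is positive there, because $f/g$ is not constant.

Let $x,y$ be independent standard Gaussian vectors and put $x_\theta=x\cos\theta+y\sin\theta$. Take $f=\alpha_1(x_\theta)$ and $g=\alpha_2(x_\theta)$. The left side has expectation $2$. Also $f'g-g'f=3p(x_\theta,x_\theta')$, and $(x_\theta,x_\theta')$ has the law of $(x,y)$. Hence $\mathbb Ep(x,y)^2\ge c$. Since $p$ has at most $(2n)^6$ monomials, one coefficient has size at least $cn^{-6}$. Apply Lemma 5.

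*(B4).* Let $\ell(a)=l$. Condition on all weights except those entering and leaving $a$. This fixes $U_{l+1}$, $V_{l-1}$ and the other columns from layer $l$. Choose $Q$ of unit norm orthogonal to those columns. If $s_n(U_{l+1}),s_n(V_{l-1})\ge1/\kappa$, then $u_a,v_a$ are independent Gaussians with covariances at least $(\rho/\kappa)^2I$. So $\mathbb E(u_a^\top Qv_a)^2\ge(\rho/\kappa)^4$, and Carbery–Wright applies.

*(B5).* Let $l=\ell(a)>\ell(b)$. Then $P_{ab}=(W_{l-1}y)_a$, where $y$ is column $b$ of $W_{l-2}\cdots W_{\ell(b)}$ and an empty product is $I$. Given $y$, the variable $P_{ab}$ is Gaussian with variance $\rho^2\|y\|^2$. So $|P_{ab}|\ge\tau\rho\|y\|$ except with probability $\tau$. Since $U_{l-1}y=u_b$, we have $\|y\|\ge\|u_b\|/\kappa$ on $\mathcal E_\kappa$, and (B1) bounds $\|u_b\|$ from below. ∎

**Lemma 5.** *Let $p$ be a homogeneous polynomial of degree $1\le q\le6$ in one or two of the vectors $u_a$. Suppose its coefficients depend only on the remaining vectors $u_c$, and one of them has size at least $cn^{-6}$. Then for $\tau\le1$,*
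$$\Pr(|p|\le\tau\text{ and }\mathcal E_\kappa)\le\mathrm{poly}(n,\kappa,1/\rho)\,\tau^{1/6}.$$

*Proof.* Put $\Gamma_l=U_{l+1}U_{l+1}^\top$. Given the later layers, the columns of $U_l=U_{l+1}W_l$ are independent Gaussians with covariance $\rho^2\Gamma_l$. Up to a constant, the joint log-density of $(U_1,\dots,U_L)$ is therefore
$$-\sum_{l=1}^L\Big(\frac{n_l}2\log\det\Gamma_l+\frac1{2\rho^2}\big\|\Gamma_l^{-1/2}(U_l-U_{l+1}W_l^0)\big\|_F^2\Big).$$
Let $\Omega_\kappa$ be the set where $\|U_l\|_F\le\kappa$ and $s_n(U_l)\ge1/\kappa$ for all $l$. On $\Omega_{2\kappa}$, the gradient of the log-density is bounded by $\mathrm{poly}(n,\kappa,1/\rho)$.

Fix the remaining vectors, and tile the space of the variables of $p$ by cubes of side $h=1/\mathrm{poly}$. For small enough $h$, every cube that meets $\Omega_\kappa$ lies in $\Omega_{2\kappa}$, and the density varies on it by a factor of at most two.

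On such a cube, take the product of Legendre polynomials whose degrees match the monomial with the large coefficient. Every other monomial of $p$ has smaller degree in some variable, so it is orthogonal to this product. Hence $\|p\|_{L^2}\ge ch^qn^{-6}$ under the uniform measure on the cube. Apply Carbery–Wright on each cube, sum over the cubes, and average over the remaining vectors. ∎

## Appendix D. Proof of Proposition 1

Write $\|z\|_{L^6}=(\mathbb E\|z\|_2^6)^{1/6}$. If $z$ is independent of $D_l$, Minkowski's inequality gives
$$\|(D_l-I)z\|_{L^6}\le\nu\|z\|_{L^6}.\tag{6}$$
So the first condition of boundedness holds with $\kappa=\sqrt r\,(1+\nu)^L\prod_l\max(1,\|W_l\|_{\rm op})$.

Let the rows of $Q$ be an orthonormal basis of the row space of $U_{l+1}$. Then $s_n(U_l)\ge s_n(U_{l+1})s_n(QW_l)$, and $QW_l$ is an $n\times n_l$ matrix with independent $N(0,\rho^2)$ perturbations. The $V_l$ are treated in the same way.

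In case (a), the leave-one-out bound on rows gives $s_n(QW_l)\ge n^{-O(1)}$ with probability $1-o(1)$. There are $O(1)$ factors, each of norm $n^{O(1)}$.

For case (b), recall that the singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+s$ of $\sqrt m$ except with probability $2e^{-cs^2}$ [22]. Hence $\|W_l\|_{\rm op}\le C$ and $s_n(QW_l)\ge c$. The resulting bounds are $\sqrt r\,C^L=n^{O(1)}$.

In case (c), the same estimate shows that every product of consecutive weight matrices has singular values in $[1/3,2]$. Feed a unit vector into $W_i$, and let $z_l$ be the signal at layer $l>i$ before its gains. Then
$$z_l=\mathbb Ez_l+\sum_{i<m<l}W_{l-1}\cdots W_m(D_m-I)z_m .$$
The summands are martingale differences $y_m$. Burkholder's and Minkowski's inequalities give $\|\sum y_m\|_{L^6}^2\le C\sum\|y_m\|_{L^6}^2$. With (6),
$$\|z_l\|_{L^6}^2\le C+C\nu^2\sum_{i<m<l}\|z_m\|_{L^6}^2 .$$
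By induction, $\|z_l\|_{L^6}^2\le Ce^{C\nu^2L}=n^{O(1)}$. ∎

## Appendix E. Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Multiplying $W_l$ by a scalar changes neither $B$ nor $\Phi$. So assume $\|W_l\|_F^2=n_ln_{l+1}/n$. Then $\|W_l\|_{\rm op}^2\ge n_l/n$. Every factor of $B$ is at least one, and $n_l\le Bn$.

Replacing $W_l$ by $O_lW_lO_l'$, with independent Haar matrices from the special orthogonal groups, does not change its law. We condition on the original matrices, which fixes $B$, and use only the randomness of the rotations. Put $\zeta=LB\le n^{1/25}$ and $\theta=n^{-1/7}$.

For a unit $a$ in layer $m$, define
$$f(d)_a=u_a^\top M(d)v_a\prod_{l\ne m}\frac n{n_l}.$$
For a fixed matrix $A$ of the appropriate size, $\mathbb EW_l^\top AW_l$ and $\mathbb EW_lAW_l^\top$ both equal $(\operatorname{tr}A/n)I$. Integrate out $W_L,\dots,W_m$ in that order, and then $W_0,\dots,W_{m-1}$. This gives
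$$\mathbb E\,u_a^\top M(d)v_a=d_a\prod_{l\ne m}\frac{\operatorname{tr}D_l}n .$$
Hence $\mathbb Ef(d)=d$ on $\mathcal A$. If $J(d)$ is the Jacobian of $f$, then $\mathbb EJ(d^*)y=y$ for every $y$ tangent to $\mathcal A$.

By (2), all layers of $f(d)$ have the same average $\phi(d)$, and $\Phi(M(d))=f(d)/\phi(d)$.

We work on the event of Lemma 6 below. There $|\phi(d^*)-1|\le C\zeta n^{-1/4}$, so
$$\|\Phi(M)-d^*\|_\infty\le C\zeta^2n^{-1/4}\le\theta/2 .$$
Even with evaluation error $\eta$, the set $\mathcal B$ therefore contains $d^*$ and lies within $\ell_\infty$-distance $2\theta\le1/L$ of it.

Let $x$ and $y$ each be supported on one layer. Up to a factor of at most one, $x^\top J(d)y$ is the trace of a product. That product contains each $W_j$ twice, contains $\operatorname{diag}(x)$ and $\operatorname{diag}(y)$ once, and contains each $D_j$ at most once. We use the following *trace bound*: the trace of a product is at most the product of the norms of its factors, with any two factors in Frobenius norm and the rest in operator norm.

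Changing one $D_j$ at a time, the trace bound gives, for $d\in\mathcal B$,
$$\|J(d)-J(d^*)\|_{\rm op}\le CL^2B\theta,\qquad\|f(d)-f(d^*)\|_\infty\le C\zeta\theta,\qquad\|f(d)\|_\infty\le CB .$$
With Lemma 6, every unit tangent vector $y$ thus satisfies $\|J(d)y-y\|_2\le C\zeta^2\theta$. Also $|\phi(d)-1|\le C\zeta\theta$.

The derivative $\partial_y\phi$ is the average entry of $J(d)y$, and $y$ has average zero. So $|\partial_y\phi|\le C\zeta^2\theta/\sqrt r$. Consequently,
$$\Big\|\partial_y\frac f\phi-y\Big\|_2\le\frac{\|Jy-y\|_2}{\phi}+\Big|\frac1\phi-1\Big|+\frac{\|f\|_2\,|\partial_y\phi|}{\phi^2}\le C\zeta^3\theta\le\frac12 ,$$
where the last step uses $3/25<1/7$.

Thus $d\mapsto d-\Phi(M(d))$ is $\frac12$-Lipschitz on the convex set $\mathcal B$. Projection onto $\mathcal B$ is nonexpansive and fixes $d^*$, so
$$\|d^{k+1}-d^*\|_2\le\tfrac12\|d^k-d^*\|_2+2\eta .$$
Since $\|d^0-d^*\|_2\le\sqrt r$, the theorem follows. ∎

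**Lemma 6.** *With probability at least $1-e^{-\sqrt n/2}$,*
$$\|f(d^*)-d^*\|_\infty\le C\zeta n^{-1/4},\qquad\|J(d^*)-\mathbb EJ(d^*)\|_{\rm op}\le C\zeta^2n^{-1/4}\sqrt{\log n}.$$

*Proof.* We use concentration on products of special orthogonal groups of sizes at least $n$ [16, Theorem 5.17]. If $F$ is $K$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then
$$\Pr(|F-\mathbb EF|>s)\le2e^{-cns^2/K^2}.$$

There are $2(L+1)$ rotations, and each occurs twice in our products. By the trace bound, $f(d^*)_a$ is $4\zeta$-Lipschitz. A union bound over $a$ gives the first claim.

For $x,y$ supported on single layers, the trace bound shows that $x^\top J(d^*)y$ has Lipschitz constant
$$4\zeta\min(\|x\|_\infty\|y\|_2,\ \|x\|_2\|y\|_\infty).$$
Let $E$ be one of the $L^2$ blocks of $J(d^*)-\mathbb EJ(d^*)$. Split a unit vector as $x=x'+x''$, where $x'$ keeps the $k=\lceil\sqrt n\rceil$ entries of largest magnitude. Then $\|x''\|_\infty\le n^{-1/4}$. Splitting $y$ in the same way gives
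$$x^\top Ey=x'^\top Ey'+x''^\top Ey+x'^\top Ey'' .$$

For the first term, take $\frac14$-nets on all supports of size $k$. There are at most $(9Bn)^{2k}$ pairs. The term is therefore uniformly at most $C\zeta n^{-1/4}\sqrt{\log n}$, except with probability $e^{-\sqrt n}$.

The second term is at most $n^{-1/4}\max|z^\top Ey|$, where $z$ ranges over sign vectors and $y$ over unit vectors. With a $\frac12$-net for $y$ there are at most $10^{Bn}$ pairs, each with Lipschitz constant $4\zeta$. The maximum is at most $C\zeta\sqrt B$, except with probability $e^{-n}$. The third term is symmetric.

The norm of the whole matrix is at most $L$ times the largest block norm, and $L\sqrt B\le\zeta$. This gives the second claim. ∎

*Proof of Corollary 1.* By Theorem 2 and Proposition 1(b), polynomially many slices give the weights to any prescribed inverse-polynomial accuracy $\epsilon$.

By Hoeffding's inequality, with probability $1-o(1)$ every layer average of the gains, in every slice, lies in $[1/2,2]$. The normalized gains are then bounded by $2C_0$. The Gaussian norm bounds give $B\le C^L$, so $LB\le n^{1/25}$ for small enough $c$. The gains are independent of the weights, so a union bound lets us apply Theorem 3 to all slices.

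All the matrix products involved have norm at most $C^L$. The denominators of $\Phi$ are at least $C^{-L}$ in absolute value, since $\phi$ is close to one. Using the estimated weights therefore changes each evaluation of $\Phi$ by at most $\mathrm{poly}(n)\epsilon$. Choose $\epsilon$ small enough and run $O(\log n)$ iterations. ∎
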